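\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\D}{\partial}
\newcommand{\dbar}{\bar\partial}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ftil}{\widetilde f}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
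\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Approximate Factorization of Differential Polynomials\\ and the Monodromy Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The approximate factorization problem for a linear differential operator with
  polynomial coefficients asks for a nearest reducible operator of the same
  order, subject to a degree bound. In contrast with commutative polynomials,
  an irreducible operator can be at distance zero from the reducible ones.

  Let $f$ have order $n\geq2$ and degree $d$, and suppose that its finite
  singular points are regular; no condition is imposed at infinity. We prove
  that $f$ is a limit of reducible operators of order $n$ and bounded degree if
  and only if its monodromy group is reducible, and that degree $(n+1)^5(d+2)$
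  then suffices. For arbitrary singular points the same holds up to
  multiplication of $f$ by a polynomial. The main step shows that every linear
  differential system with rational coefficients is a limit of Fuchsian systems
  with boundedly many poles and exactly the same monodromy.

  When $d<n$, arbitrarily small complex perturbations of degree $d+1$ already
  make every operator reducible, while for $d\geq1$ those of degree $d$
  generically do not. Finally, every linear recurrence operator with polynomial
  coefficients is shown to be a limit of operators of the same order and bounded
  degree that have a basis of rational solutions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Algorithms for factoring linear differential operators in an exact setting go
back to \citet{Beke94}; see \citep{Hoeij97,PutSin03} for the modern theory.
Symbolic-numeric methods are given by \citet{Hoeven07} and \citet{CGM22}. They
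compute generators of the differential Galois group numerically, but their input
is exact. \citet{GHK17} study operators whose coefficients are themselves
approximate. They prove that the approximate Greatest Common Right Divisor
(GCRD) problem is locally well-posed, and name approximate factorization and the
shift operator as directions for further work.

The commutative model for this programme is well understood. The factors of a
bivariate polynomial have bounded degree, so by compactness an absolutely
irreducible polynomial has a positive distance from the reducible polynomials of
the same degree. \citet{KalMay03} compute lower bounds for this \emph{radius of
irreducibility}. The distance to the polynomials that are reducible in
$\CC(t)[x]$ remains positive when the degree in $x$ is kept fixed and the degree
in $t$ is allowed to grow to any fixed bound. For differential operators the
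compactness argument fails, since the degrees of the factors are not bounded in
terms of the order and degree of the product.

The goal of this paper is to determine which operators have a positive radius of
irreducibility for every degree bound. Let $f$ have order $n\geq2$ and degree
$d$. Factorizations are taken over $\CC(t)$, and perturbations never change the
order. We prove the following.
\begin{itemize}
\item[1.] A differential operator whose finite singular points are regular is a
  limit of reducible operators of bounded degree if and only if its
  \emph{monodromy group} is reducible. Degree $(n+1)^5(d+2)$ suffices, and every
  invariant flag of the monodromy group gives approximate factorizations of the
  corresponding type. If $f$ has finite irregular singular points, the same
  holds for some polynomial multiple $c(t)f$ (Theorem~\ref{thm:main}).
\item[2.] If $d<n$, every differential operator is within $O(1/N)$ of a complex
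  operator of degree at most $d+1$ with a non-zero polynomial solution of degree
  at most $N$. For $d\geq1$ the degree $d+1$ is optimal
  (Theorem~\ref{thm:onemore} and Proposition~\ref{prop:sharp}).
\item[3.] Every recurrence operator is a limit of operators of degree at most
  $(n+1)^5(d+2n)$ that have a basis of rational solutions, and so split into
  first order factors (Theorem~\ref{thm:shift}).
\end{itemize}
Exact factorization is governed by the differential Galois group, which is
generated, as an algebraic group, by the monodromy, the Stokes matrices and the
exponential tori. The first result says that obstructions of the last two kinds
can be removed by small perturbations of bounded degree. In particular, every
monic differential operator with polynomial coefficients is a limit of operators
of bounded degree all of whose solutions are rational.

The main step is a statement about confluence of singularities. Every system
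$Y'=AY$ with rational coefficients is a limit of Fuchsian systems that have
boundedly many poles and the \emph{same monodromy}
(Theorem~\ref{thm:systems}). The closest earlier result is due to
\citet{Nev30,Nev32}, and was extended by \citet{Elf34}: the ratio of two
solutions of $y''=p(t)y$ is a limit of rational functions with boundedly many
distinct critical points. That method uses branched coverings of the sphere and
is specific to order two. \citet{EreGab11} use the same theory to study singular
limits of Schr\"odinger operators with polynomial potentials. In the usual theory
of confluence the Stokes matrices are recovered from the monodromy of the
approximating systems \citep{Glu05,HLR14}, whereas here they leave no trace in
it. \citet{Bol98,Bol01} showed that a normalized isomonodromic confluence of
Fuchsian points produces a regular singular point, and that regular singular
points arise in this way. His families are continuous. Our approximants form a
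sequence whose exponents jump by large integers, and so they can reach irregular
points as well.

Notation and standard results are collected in the rest of this section.
Section~\ref{sec:linalg} treats the case $d<n$ by linear algebra, and is
independent of what follows. Section~\ref{sec:systems} proves the approximation
theorems for differential and difference systems. In
Section~\ref{sec:operators} we return to operators and to the coefficient norm.

\subsection{Preliminaries}

We work in the Ore ring $\CC(t)[\D]$, where $\D y=\sigma(y)\D+y'$ for
$y\in\CC(t)$. In the \emph{differential case}, $\sigma$ is the identity and $y'$
is the derivative. In the \emph{shift case}, $\sigma(y)(t)=y(t+1)$ and
$y'=\sigma(y)-y$. We are in the differential case unless otherwise stated.

\begin{definition}
  Let $f=\sum_{i=0}^n f_i\D^i=\sum_{i,j}f_{ij}t^j\D^i\in\CC[t][\D]$ with
  $f_n\neq0$. Its \emph{order} is $n$, its \emph{degree} is $\max_i\deg f_i$, and
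  its norm is $\norm f=(\sum|f_{ij}|^2)^{1/2}$. The set of operators of order $n$
  and degree at most $d$ is $\calV_{n,d}$. An \emph{associate} of $f$ is an
  operator $cf$ with $0\neq c\in\CC[t]$.
\end{definition}

We write $\norm{\cdot}_1$ for the sum of the absolute values of the coefficients
of a polynomial or operator, and $|\cdot|$ for the spectral norm of a matrix. A
\emph{factorization of type} $(n_1,\ldots,n_s)$ is an identity $f=h_s\cdots h_1$
with $h_i\in\CC(t)[\D]$ of order $n_i\geq1$. The operator $f$ is
\emph{reducible} if it has a factorization with $s\geq2$.

\medskip\noindent
\textbf{Main Problem: Approximate Factorization.}~
Given $f\in\calV_{n,d}$ with $n\geq2$ and a degree bound $D\geq d$, find a
reducible $\ftil\in\calV_{n,D}$ that attains the \emph{radius of irreducibility}
\[
\rad_D(f)=\inf\{\norm{f-\ftil} : \ftil\in\calV_{n,D}\text{ reducible}\}.
\]

If $f$ is irreducible and $\rad_D(f)=0$, the problem has no solution. Moreover,
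no enclosure of $f$ by a ball in $\calV_{n,D}$ can then certify irreducibility.

The \emph{monodromy group} of $f$ acts on the solutions near an ordinary point
by analytic continuation along loops that avoid the roots of $f_n$. A singular
point is \emph{regular} if the solutions have at most polynomial growth in
sectors there. The operator is \emph{Fuchsian} if all its singular points in
$\PP^1=\CC\cup\{\infty\}$ are regular. The following is classical
\citep{PutSin03}.

\begin{fact}
  \label{fact:basic}
  The solutions of a right factor of $f$ form a subspace invariant under the
  monodromy group. If $f$ is Fuchsian, then every invariant subspace arises in
  this way, every solution fixed by the monodromy group is rational, and the
  monodromy group is Zariski dense in the differential Galois group.
\end{fact}

In both the differential and the shift case, $fy=0$ is equivalent to the
\emph{companion system} $Y'=AY$ for the column $(y,\D y,\ldots,\D^{n-1}y)^T$.
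The rows of $A$ are the unit vectors $e_2,\ldots,e_n$ and
$-(f_0,\ldots,f_{n-1})/f_n$. If $Y'=AY$ and $\det T\not\equiv0$, then $TY$ solves
the system with matrix
\[
T[A]=(T'+\sigma(T)A)T^{-1}.
\]
The \emph{degree} of a rational matrix is the least $\delta$ for which it can be
written as $P/q$, with a polynomial matrix $P$ and a polynomial $q$ of degrees
at most $\delta$.

The \emph{poles} of a differential system are those of the form $A\,dt$ on
$\PP^1$. Their number, counted with multiplicity, is at least the degree of $A$.
A simple pole is a regular singular point, and a system with only simple poles
is called \emph{Fuchsian}. A sequence of meromorphic functions \emph{converges
locally uniformly} on an open set if, near each compact subset, its terms are
eventually holomorphic and converge uniformly. A function is \emph{real} if
$F(\bar t)=\overline{F(t)}$.

\section{Finding Reducible Operators via Linear Algebra}
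\label{sec:linalg}

In this section we perturb an operator of degree $d<n$ so that it acquires a
polynomial solution. As in Heine--Stieltjes theory \citep{Sha10}, this is an
eigenvalue problem for a rectangular matrix with several parameters. The point
is to show that one of its eigenvalues is small. We do so by bounding the
product of all of them, using operator determinants in the manner of
\citet{Atk72}.

\subsection{A Small Eigenvalue}

Let $\calP_N$ be the space of polynomials in $x$ of degree at most $N$.

\begin{lemma}
  \label{lem:eigen}
  Let $m\geq1$, and let $K:\calP_N\to\calP_{N+m-1}$ be linear with
  $\norm{Kx^k}_1\leq1/(k+1)$ for $0\leq k\leq N$. Then $Kv=pv$ for some
  $0\neq v\in\calP_N$ and $p\in\calP_{m-1}$ with
  \[
  \norm p_1\leq \frac{2^{m+1}m^2\,m!}{N+m}.
  \]
\end{lemma}
\begin{proof}
  The non-injective maps $\calP_N\to\calP_{N+m-1}$ form an irreducible cone of
  codimension $m$ and degree $s=\binom{N+m}{m}$; see \citep[Section~2.1]{Sha10}.
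  The multiplications by elements of $\calP_{m-1}$ form an $m$-dimensional
  space that meets this cone only in $0$. Projection along this space is
  therefore a finite map of degree $s$ on the cone. So for generic $K$ there are
  exactly $s$ distinct $p_1,\ldots,p_s\in\calP_{m-1}$ with $Kv_i=p_iv_i$ for some
  $v_i\neq0$. Generic $K$ are dense among those satisfying the hypothesis, and
  the conclusion passes to limits once $v$ is normalized. We may thus assume
  that $K$ is generic.

  Consider the symmetric polynomials in $x_1,\ldots,x_m$ of degree at most $N$
  in each variable, and the alternating ones of degree at most $N+m-1$ in each
  variable. Both spaces have dimension $s$. In the first we use the basis of
  monomial symmetric polynomials $b_\kappa$, indexed by the multisets $\kappa$
  of $m$ elements of $\{0,\ldots,N\}$. In the second we use the alternants
  $\det(x_j^{\mu_i})$ with $\mu_1>\cdots>\mu_m$. Multiplication by the
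  Vandermonde determinant $\Delta$ maps the first space to the second. In
  lexicographic order its matrix is triangular with diagonal entries $\pm1$.

  Let $K_j$ denote $K$ acting on the variable $x_j$. For $z\in\CC$ define
  \[
  \Gamma_zF=\sum_{j=1}^m\Delta|_{x_j=z}\cdot K_jF.
  \]
  This also maps the first space to the second. For
  $F_i=v_i(x_1)\cdots v_i(x_m)$ we have $K_jF_i=p_i(x_j)F_i$, so Lagrange
  interpolation gives $\Gamma_zF_i=p_i(z)\Delta F_i$. The values $p_i(z)$ are
  distinct for some $z$, so the $F_i$ form a basis. Hence
  $|\det\Gamma_z|=\prod_i|p_i(z)|$ for all $z$.

  Now let $|z|=1$. We have $\norm{\Delta|_{x_j=z}}_1\leq m!$ and
  $\norm{K_jb_\kappa}_1\leq m!/(1+\min\kappa)$. The alternants have disjoint
  supports, each consisting of $m!$ monomials with coefficients $\pm1$. Thus
  column $\kappa$ of $\Gamma_z$ has norm at most $m\cdot m!/(1+\min\kappa)$, and
  Hadamard's inequality gives
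  \[
  \prod_{i=1}^s|p_i(z)|\leq\prod_\kappa\frac{m\cdot m!}{1+\min\kappa}.
  \]
  The proportion of multisets with any given minimum is at most
  $\binom{N+m-1}{m-1}/s=m/(N+m)$. The mean of $\log(1+\min\kappa)$ is therefore
  at least
  \[
  \int_0^1\log\frac{y(N+m)}m\,dy=\log\frac{N+m}m-1.
  \]
  Taking logarithms and averaging over $|z|=1$, we find that some $p_i$ has
  Mahler measure at most $e\,m^2m!/(N+m)$. Finally, $\norm{p_i}_1$ is at most
  $2^{m-1}$ times the Mahler measure of $p_i$.
\end{proof}

\subsection{One Additional Degree}

\begin{theorem}
  \label{thm:onemore}
  Let $n\geq2$ and $d<n$. There is a constant $C=C(n,d)$ such that, for every
  $f\in\calV_{n,d}$ and $N\geq1$, some $\ftil\in\calV_{n,d+1}$ with
  $\norm{f-\ftil}\leq C\norm f/N$ has a non-zero polynomial solution of degree
  at most $N$. In particular, $\rad_{d+1}(f)=0$.
\end{theorem}
\begin{proof}
  Put $m=d+1$ and scale $f$ so that $\norm f_1=1$. We regard $f$ as a map
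  $K:\calP_N\to\calP_{N+m-1}$ by identifying $x^k$ with $t^k/(k+m)!$ in the
  source, and with $t^k/k!$ in the target. The monomial $t^j\D^i$ sends $x^k$ to
  $0$ if $i>k$. Otherwise it sends $x^k$ to $x^{k-i+j}$ times
  \[
  \frac{k!\,(k-i+j)!}{(k-i)!\,(k+m)!}\leq\frac{(k+j)!}{(k+m)!}\leq\frac1{k+1},
  \]
  since $j<m$. So Lemma~\ref{lem:eigen} applies, and gives $v$ and
  $p=\sum_{l<m}p_lx^l$.

  Under the same identifications, $\D^{m-l}t^m$ is multiplication by $x^l$.
  Therefore
  \[
  \ftil=f-\sum_{l=0}^{m-1}p_l\,\D^{m-l}t^m
  \]
  annihilates the polynomial $y$ corresponding to $v$. Since $m\leq n$ and
  $\deg f_n<m$, its order is exactly $n$. It has the right factor $\D-y'/y$, and
  the distance bound follows from the bound on $\norm p_1$.
\end{proof}

The additional degree cannot be avoided. This follows from the Fuchs relation
for a factor, as used in exact algorithms \citep{Hoeij97}.

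\begin{proposition}
  \label{prop:sharp}
  For $n\geq2$ and $d\geq1$ we have $\rad_d(f)>0$ on a dense open subset of
  $\calV_{n,d}$.
\end{proposition}
\begin{proof}
  Write $f=t^da(\D)+t^{d-1}b(\D)+\cdots$. We restrict to the connected dense open
  set on which $a$ has $n$ distinct roots $\lambda_j$ and $f_n$ has $d$ distinct
  roots $z_i$. Each $z_i$ is a regular singular point with exponents
  $0,\ldots,n-2$ and $\alpha_i=n-1-f_{n-1}(z_i)/f_n'(z_i)$. At infinity there are
  formal solutions $e^{\lambda_jt}t^{\beta_j}(1+O(1/t))$, where
  $\beta_j=-b(\lambda_j)/a'(\lambda_j)$.

  Let $w$ be the Wronskian of a proper right factor, so that $w'/w$ is rational.
  The local monodromy multiplies $w$ by a product of some of its eigenvalues.
  Hence the residue of $w'/w$ at $z_i$ lies in $\ZZ$ or in $\alpha_i+\ZZ$, and
  its other finite residues are integers. As the $\lambda_j$ are distinct, the
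  formal solutions of the factor are spanned by those above with $j$ in some set
  $J$, where $0<|J|<n$. Thus
  $w'/w=\sum_J\lambda_j+t^{-1}\sum_J\beta_j+O(t^{-2})$. By the residue theorem,
  the function
  \[
  \prod_{0<|J|<n}\ \prod_{I\subseteq\{1,\ldots,d\}}
  \sin\pi\Big(\sum_{j\in J}\beta_j-\sum_{i\in I}\alpha_i\Big)
  \]
  vanishes at every reducible $f$. It is a single-valued holomorphic function of
  $f$, so it suffices to show that it is not identically zero. Take
  $f=c(t)(t\,a(\D)-\sqrt2\,a'(\D))$, where $a$ and $tc(t)$ are monic and
  squarefree of degrees $n$ and $d$. Every $\beta_j$ is $\sqrt2$, one $\alpha_i$
  is $n-1+n\sqrt2$, and the others are $n-1$. No factor of the product vanishes.
\end{proof}

Thus, for $1\leq d<n$, a generic operator of degree $d$ is irreducible and has
no nearest reducible operator of degree at most $d+1$.

\section{Approximation of First Order Systems}
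\label{sec:systems}

We now construct approximating systems from explicit pieces, defined on
overlapping regions of the plane, that nearly agree on the overlaps. The scheme
of matching local models and correcting a small error is borrowed from the
asymptotic analysis of Riemann--Hilbert problems \citep{DeiZho93}.

\subsection{Patching Local Models}

The following is a quantitative form of the standard fact that a cocycle close
to the identity is trivial. Here $\dbar$ is the Cauchy--Riemann operator and
$\lambda$ is area measure.

\begin{lemma}
  \label{lem:patch}
  Let $(U_\alpha)$ be a finite open cover of $\CC$ with a subordinate smooth
  partition of unity $(\chi_\alpha)$. Let
  $g_{\alpha\beta}:U_\alpha\cap U_\beta\to\GL_n(\CC)$ be holomorphic, with
  $g_{\alpha\beta}g_{\beta\gamma}=g_{\alpha\gamma}$. Let $\eta(t)$ be the maximum
  of $|g_{\alpha\beta}(t)-I|$ over the pairs with $t\in U_\alpha\cap U_\beta$.
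  Suppose that, for some $\varepsilon\leq1/10$ and all $t\in\CC$,
  \begin{equation}
    \label{eq:small}
    \eta(t)\leq\varepsilon
    \quad\text{and}\quad
    \frac1\pi\int_\CC\frac{\eta(s)\sum_\alpha|\dbar\chi_\alpha(s)|}{|s-t|}\,
    d\lambda(s)\leq\varepsilon.
  \end{equation}
  Then there are holomorphic $E_\alpha:U_\alpha\to\GL_n(\CC)$ with
  $E_\alpha g_{\alpha\beta}=E_\beta$ and $|E_\alpha-I|\leq4\varepsilon$. If the
  data are symmetric under complex conjugation, so is the family $(E_\alpha)$.
\end{lemma}
\begin{proof}
  Put $P_\beta=\sum_\alpha\chi_\alpha g_{\alpha\beta}$ on $U_\beta$. Then
  $P_\alpha g_{\alpha\beta}=P_\beta$ and $|P_\beta-I|\leq\varepsilon$. The matrix
  $\omega=(\dbar P_\beta)P_\beta^{-1}$ is independent of $\beta$. Since
  $\dbar P_\beta=\sum_\alpha(\dbar\chi_\alpha)(g_{\alpha\beta}-I)$, we have
  $|\omega|\leq2\eta\sum_\alpha|\dbar\chi_\alpha|$. The integral operator in
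  \[
  E(t)=I+\frac1\pi\int_\CC\frac{E(s)\omega(s)}{s-t}\,d\lambda(s)
  \]
  thus has norm at most $2\varepsilon$ on $L^\infty$. The equation has a unique
  bounded solution, with $|E-I|\leq5\varepsilon/2$ and $\dbar E=-E\omega$ as
  distributions. Hence $E_\beta=EP_\beta$ satisfies $\dbar E_\beta=0$ and has the
  required properties. Symmetry follows from the uniqueness of $E$.
\end{proof}

If $U_\alpha$ contains a punctured neighborhood of infinity, the bound shows
that $E_\alpha$ is holomorphic and invertible at infinity too.

\subsection{Fuchsian Approximation with the Same Monodromy}

Let $\Lambda=\diag(1,2,\ldots,n)$. For $k\geq1$ and $j\in\ZZ$, consider the
sectors
\[
V_j=\{(j-\tfrac14)\pi/k<\arg t<(j+\tfrac54)\pi/k\}
\]
on the Riemann surface of the logarithm. We use the classification of
non-resonant irregular singular points; see \citep{Bir13,Sib90} and
\citep[Section~20]{IlyYak08}.

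\begin{fact}
  \label{fact:stokes}
  Let $A=kt^{k-1}\Lambda+O(t^{k-2})$ be meromorphic at infinity. There are a
  constant diagonal matrix $L$, a diagonal polynomial matrix
  $Q=\Lambda t^k+O(t^{k-1})$, and fundamental matrices $Y_j$ of $Y'=AY$ such that
  \[
  Y_j=(I+O(1/t))\,t^Le^{Q}\ \text{ in }V_j,\qquad
  Y_{j+2k}(te^{2\pi\ii})=Y_j(t)e^{2\pi\ii L}.
  \]
  The Stokes matrices $S_j=Y_{j-1}^{-1}Y_j$ are unipotent, upper triangular for
  even $j$ and lower triangular for odd $j$, and
  $S_{j+2k}=e^{-2\pi\ii L}S_je^{2\pi\ii L}$. Conversely, any $Q$, $L$ and $(S_j)$
  of this form arise from some such $A$.
\end{fact}

We also need the classical fact that a local system can be made global at the
cost of two simple poles.

\begin{lemma}
  \label{lem:extend}
  Let $A(u)$ be meromorphic at $u=\infty$. There is an $H$, holomorphic at
  infinity with $H(\infty)=I$, such that $H[A]$ is rational and its finite poles
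  are simple and lie in $\{0,1\}$. The solutions of $H[A]$ are meromorphic at
  $u=1$.
\end{lemma}
\begin{proof}
  Write a fundamental matrix as $Y=Uu^\Omega$, with $\Omega$ constant and $U$
  single-valued. Birkhoff's factorization theorem gives $U=H_0u^KW$, where $H_0$
  is holomorphic and invertible at infinity, $K$ is an integer diagonal matrix,
  and $W$ is entire and invertible.

  The permutation lemma \citep{AnoBol94,IlyYak08} states that, for $V$
  holomorphic and invertible at $1$, there is a $\Gamma\in\GL_n(\CC[1/(u-1)])$
  with $\Gamma(u-1)^KV=V_1(u-1)^{K_1}$. Here $V_1$ is holomorphic and invertible
  at $1$, and $K_1$ is an integer diagonal matrix. Apply this to a branch of
  $V=Wu^\Omega$, and put $Z=\Gamma(u-1)^KWu^\Omega$. Then $Z$ is meromorphic at
  $1$, and the only possible finite poles of $Z'Z^{-1}$ are simple poles at $0$
  and $1$. Also $ZY^{-1}=\Gamma(1-1/u)^KH_0^{-1}$ is holomorphic and invertible
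  at infinity. Normalizing it by a constant left factor gives $H$.
\end{proof}

The next lemma is the heart of the paper. We replace the exponentials $e^Q$ by
high powers of rational functions. This alone would turn the Stokes matrices
into monodromy. To cancel them, we place near infinity a mirror image of the
singular point, which has the same Stokes matrices and the opposite orientation.

\begin{lemma}
  \label{lem:local}
  Let $A$ be holomorphic for $r_0<|t|<\infty$, with $A=O(t^{m-2})$ and $m\geq1$.
  There are meromorphic matrices $T_\nu$ on this domain, converging locally
  uniformly to $I$, such that $T_\nu[A]\,dt$ is meromorphic for
  $r_0<|t|\leq\infty$ with at most $2(n+1)(m+n^2)+2$ poles, all of them simple.
\end{lemma}
\begin{proof}
  \emph{Reduction to the non-resonant case.} For a polynomial $p$ of degree at
  most $n^2$, let $A_p=A+t^{m-1}p(t)\Lambda$. Let $X_p$ be its fundamental matrix
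  with value $I$ at a fixed base point, and $M(p)$ the monodromy of $X_p$ around
  infinity. The map $M:\CC^{n^2+1}\to\CC^{n^2}$ is holomorphic, so its fibers
  have no isolated points. There are thus arbitrarily small $p\neq0$ with
  $M(p)=M(0)$. For these, $X_pX_0^{-1}$ is single-valued, transforms $A$ into
  $A_p$, and tends locally uniformly to $I$ as $p\to0$.

  The leading term of $A_p$ is a non-zero multiple of $t^{k-1}\Lambda$, where
  $k=m+\deg p\leq m+n^2$. By a diagonal argument and a rescaling of $t$, it is
  enough to treat $A$ as in Fact~\ref{fact:stokes}, and to obtain at most
  $2k(n+1)+2$ poles. Let $Q,L,Y_j,S_j$ be the data given there, and write
  $Y_j=Y_0C_j$.

  \emph{The mirror system.} Apply the converse part of Fact~\ref{fact:stokes},
  in a variable $u$, to the data $\Lambda u^k$, $-L$ and $(S_{-j}^{-1})_{j}$.
  These have the required form. Transform the resulting system by
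  Lemma~\ref{lem:extend}, and let $Z_j$ be its fundamental matrix attached to the
  sector $V_{-j-1}$. Then $Z_j=Z_{j-1}S_j$, so that $Z_j=Z_0C_j$, and
  \[
  Z_j=(I+O(1/u))\,u^{-L}e^{\Lambda u^k}\ \text{ in }V_{-j-1},\qquad
  Z_{j+2k}(ue^{-2\pi\ii})=Z_j(u)e^{2\pi\ii L}.
  \]
  For a large real $R$ we substitute $u=R^2/t$, with $\log u=2\log R-\log t$.
  Then $u\in V_{-j-1}$ exactly when $t\in V_j$.

  \emph{The intermediate system.} For a large integer $N$ put
  \[
  \rho=\frac1{1+(t/R)^{2k}},\qquad
  G=\rho Q-2(1-\rho)L\log R,\qquad
  \Phi=(I+G/N)^N.
  \]
  The diagonal entries of $I+G/N$ have a common denominator of degree $2k$ and
  numerators of degree at most $2k$. So $\Phi'\Phi^{-1}$ has at most $2k(n+1)$
  finite poles, all simple. Setting
  $w=t^k\rho=u^k(1-\rho)=(t^{-k}+u^{-k})^{-1}$, we have
  \begin{equation}
    \label{eq:phase}
    L\log t+G=w\left(\frac{Q+L\log t}{t^k}-\frac{L\log u}{u^k}\right).
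  \end{equation}

  \emph{The cocycle.} Take $r>r_0$ large and $R>2r$. We cover $\CC$ by
  $U_\inn=\{|t|<2r\}$, $U_\out=\{|u|<2r\}$, and the projections $U_j$ of
  $V_j\cap\{|t|>r,\ |u|>r\}$, for $j$ modulo $2k$. The three kinds of local model
  are
  \[
  F_\inn=Y_0(t),\qquad F_j=t^L\Phi\,C_j^{-1},\qquad F_\out=Z_0(u).
  \]
  Their quotients $g_{\alpha\beta}=F_\alpha F_\beta^{-1}$ on the overlaps are
  \[
  g_{\inn,j}=Y_j\Phi^{-1}t^{-L},\quad
  g_{\out,j}=Z_j\Phi^{-1}t^{-L},\quad
  g_{j-1,j}=t^L\Phi S_j\Phi^{-1}t^{-L},
  \]
  and the inverses of these. Each is unchanged by
  $(t,j)\mapsto(te^{2\pi\ii},j+2k)$, so they descend to a cocycle on $\CC$. We
  claim that if $r$, then $R$, and then $N$ are chosen large enough, the cocycle
  is holomorphic and
  \begin{equation}
    \label{eq:eta}
    \eta(t)\leq C(1/|t|+1/|u|),
  \end{equation}
  with $C$ independent of $r$, $R$ and $N$.

  The poles of $G$ lie at $|t|=R$, $\arg t\in(\ZZ+\frac12)\pi/k$, away from the
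  closures of the overlaps. For fixed $r$ and $R$ we therefore have
  $\Phi e^{-G}\to I$ uniformly on the overlaps as $N\to\infty$. So it suffices to
  prove \eqref{eq:eta} with $e^G$ in place of $\Phi$. There are three cases.
  \begin{itemize}
  \item[(i)] On $r<|t|<2r$ we have $G-Q=-(1-\rho)(Q+2L\log R)\to0$ as
    $R\to\infty$. Hence $g_{\inn,j}\to Y_je^{-Q}t^{-L}=I+O(1/t)$.
  \item[(ii)] On $r<|u|<2r$ we have $t^Le^G=u^{-L}\exp(\rho(Q+2L\log R))$, and
    \[
    \rho(Q+2L\log R)=(1-\rho)\,u^k\,\frac{Q+2L\log R}{t^k}\to\Lambda u^k
    \]
    as $R\to\infty$. Hence $g_{\out,j}\to Z_je^{-\Lambda u^k}u^L=I+O(1/u)$.
  \item[(iii)] On $V_{j-1}\cap V_j$, with $1\leq j\leq2k$, both $(-1)^jt^{-k}$ and
    $(-1)^ju^{-k}$ have argument in $(-\pi/4,\pi/4)$. The same is then true of
    $(-1)^jw$. For $|t|,|u|>r$ and $r$ large, the bracket in \eqref{eq:phase} is
    within $1/10$ of $\Lambda$, whatever $R$ is. A non-zero off-diagonal entry of
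    $S_j$ in position $(a,b)$ has $(-1)^j(a-b)\leq-1$. Conjugation by $t^Le^G$
    multiplies it by a number of modulus at most
    \[
    e^{-(1/\sqrt2-1/5)|w|}\leq e^{-|w|/2}\leq2/|w|\leq2(|t|^{-k}+|u|^{-k}).
    \]
  \end{itemize}
  This proves \eqref{eq:eta}.

  \emph{Patching.} Products of radial and angular cutoff functions give a
  partition of unity with $|\dbar\chi_\alpha|=O(1/|t|)$, uniformly in $r$ and
  $R$. The numerator in \eqref{eq:small} is then $O(|s|^{-2}+R^{-2})$, and it
  vanishes outside $r<|s|<R^2/r$. By rescaling $s$ we see that, uniformly in $t$,
  \[
  \int_{|s|>r}\frac{d\lambda(s)}{|s|^2|s-t|}=O(1/r),\qquad
  \frac1{R^2}\int_{|s|<R^2/r}\frac{d\lambda(s)}{|s-t|}=O(1/r).
  \]
  So Lemma~\ref{lem:patch} applies with $\varepsilon=O(1/r)$.

  The matrices $E_\alpha F_\alpha Y_0^{-1}$ agree on the overlaps. They equal
  $E_\inn$, $E_jt^L\Phi Y_j^{-1}$ and $E_\out Z_jY_j^{-1}$, which are again
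  unchanged by $(t,j)\mapsto(te^{2\pi\ii},j+2k)$. They thus define a
  single-valued meromorphic matrix $T$ on $r_0<|t|<\infty$, and
  $T=I+O(1/r)$ for $|t|<2r$.

  On each $U_\alpha$ the system $T[A]$ is the transform of
  $F_\alpha'F_\alpha^{-1}$ by the holomorphic invertible matrix $E_\alpha$. Its
  poles in $r_0<|t|\leq\infty$ are therefore simple. They lie among the poles of
  $\Phi'\Phi^{-1}$ and the two points $u=0$ and $u=1$. Letting $r\to\infty$
  completes the proof.
\end{proof}

\begin{theorem}[Fuchsian Approximation]
  \label{thm:systems}
  Let $Y'=AY$ be an $n\times n$ rational system with $\delta$ poles, counted with
  multiplicity, and let $\Sigma\subset\PP^1$ be a set of multiple poles. There
  are meromorphic matrices $T_\nu$ on $\PP^1\setminus\Sigma$, converging locally
  uniformly to $I$, with the following properties.
  \begin{itemize}
  \item[(i)] The system $T_\nu[A]$ is rational and has at most $(n+1)^3\delta$
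    poles, counted with multiplicity.
  \item[(ii)] At the poles of $A$ outside $\Sigma$, the matrix $T_\nu$ is
    holomorphic and invertible. All other poles of $T_\nu[A]$ are simple.
  \item[(iii)] If $A$ is real and $\Sigma$ consists of conjugate pairs in
    $\CC\setminus\RR$, then $T_\nu$ is real.
  \end{itemize}
  In particular, $A$ is a limit of Fuchsian systems with at most $(n+1)^3\delta$
  poles and the same monodromy as $A$.
\end{theorem}
\begin{proof}
  Choose discs $U_a$ around the points $a\in\Sigma$, whose closures are disjoint
  and contain no other pole. Let $m_a\geq2$ be the order of the pole at $a$.
  Apply Lemma~\ref{lem:local} on a slightly larger disc, in the coordinate
  $1/(t-a)$ if $a$ is finite, to obtain matrices $T_{a,\nu}$. The number of poles
  produced is at most
  \[
  2(n+1)(m_a+n^2)+2\leq\big((n+1)(n^2+2)+1\big)m_a\leq(n+1)^3m_a.
  \]
  Let $U_*$ be the complement of smaller closed discs around the same points. On
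  $U_a\cap U_*$ the matrices $g_{a*}=T_{a,\nu}$ tend uniformly to $I$.
  Lemma~\ref{lem:patch}, with a fixed partition of unity, gives $E_a$ and $E_*$
  tending to $I$ with $E_aT_{a,\nu}=E_*$. Define $T_\nu$ to be $E_*$ on $U_*$ and
  $E_aT_{a,\nu}$ on $U_a\setminus\{a\}$. Holomorphic invertible transformations
  preserve the orders of poles, so (i) and (ii) hold. For (iii), make conjugate
  choices at conjugate points.

  For the last statement let $\Sigma$ be the set of all multiple poles. Then
  $T_\nu[A]\to A$ away from the poles of $A$. Since $T_\nu$ is single-valued,
  $T_\nu Y$ and $Y$ have the same monodromy matrix along every loop that avoids
  the poles of both systems.
\end{proof}

\subsection{Difference Systems}

In this subsection $\sigma$ is the shift. The part of the Stokes matrices is now
played by the connection matrix of \citet{Bir13}. For a rational matrix
$B=I+O(t^{-2})$, the products
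\[
Y_B^-(t)=B(t-1)B(t-2)\cdots,\qquad Y_B^+(t)=B(t)^{-1}B(t+1)^{-1}\cdots
\]
converge to meromorphic solutions of $\sigma(Y)=BY$. Summing the bound on $B-I$
shows that
\begin{equation}
  \label{eq:half}
  Y_B^-=I+O(1/\dist(t,\RR_{\geq0})),\qquad
  Y_B^+=I+O(1/\dist(t,\RR_{\leq0})),
\end{equation}
when these distances are large. The \emph{connection matrix}
\[
P_B=(Y_B^+)^{-1}Y_B^-=\cdots B(t+1)B(t)B(t-1)\cdots
\]
has period $1$ and tends to $I$ as $|\im t|\to\infty$. It is thus a rational
function of $z=e^{2\pi\ii t}$ with value $I$ at $z=0,\infty$. Its pole order at
$t$ is at most the sum of the pole orders of $B$ on $t+\ZZ$, so its degree in
$z$ is at most the degree of $B$.

\begin{lemma}
  \label{lem:cancel}
  Let $B_0=I+O(t^{-2})$ be rational of degree at most $\delta$, and let $m=n^2$.
  There are rational matrices $B_1,\ldots,B_m$, each of the form $I+O(t^{-2})$
  and of degree at most $n\delta+1$, with $P_{B_m}\cdots P_{B_1}P_{B_0}=I$. They
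  are real if $B_0$ is.
\end{lemma}
\begin{proof}
  The leading principal minors of $P_{B_0}$ equal $1$ at $z=0,\infty$, so it has
  an LDU decomposition over $\CC(z)$. The formulas for the factors in terms of
  minors show that their entries have degree at most $n\delta$. Splitting the
  factors further gives $P_{B_0}=\Pi_1\cdots\Pi_m$, where $\Pi_i$ differs from
  $I$ in at most one entry and equals $I$ at $z=0,\infty$. Let $\phi$ be that
  entry of $\Pi_i^{-1}$. We obtain $B_i$ with $P_{B_i}=\Pi_i^{-1}$ by placing a
  rational function $b$ in the same position of the identity matrix.

  For an off-diagonal position, let $b$ be the sum of the principal parts of
  $\phi$ in the strip $0\leq\re t<1$. The residues sum to zero, because $\phi$ is
  periodic and vanishes at both ends of the strip. Hence $b=O(t^{-2})$, and
  $\sum_{l\in\ZZ}b(t+l)=\phi$ by Liouville's theorem.

  For a diagonal position, let $x_j$ and $y_j$ be the zeros and poles of $\phi$
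  in the strip, which are equal in number. Since $\phi=1$ at $z=0,\infty$, the
  number $\mu=\sum x_j-\sum y_j$ is an integer. Put
  \[
  b=\frac{t+\mu}t\prod_j\frac{t-x_j}{t-y_j}=1+O(t^{-2}).
  \]
  Then $\prod_{l\in\ZZ}b(t+l)$ and $\phi$ have the same zeros, poles and limits
  as $|\im t|\to\infty$, so they are equal. All of these steps commute with
  complex conjugation.
\end{proof}

\begin{theorem}
  \label{thm:difference}
  Let $B_0=I+O(t^{-2})$ be a rational $n\times n$ matrix of degree at most
  $\delta$. There are meromorphic matrices $T_N$ on $\CC$, converging locally
  uniformly to $I$, such that $\widetilde B=\sigma(T_N)B_0T_N^{-1}$ is rational
  of degree at most $(n^3+1)\delta+n^2$, and $\sigma(X)=\widetilde BX$ has a
  solution $X\in\GL_n(\CC(t))$. If $B_0$ is real, so is $T_N$.
\end{theorem}
\begin{proof}
  Take $B_1,\ldots,B_m$ from Lemma~\ref{lem:cancel} and a large integer $N$.
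  Cover $\CC$ by the strips $U_i=\{|\re t-3iN|<2N\}$, $0\leq i\leq m$, with $U_0$
  extended to a left half-plane and $U_m$ to a right half-plane. By periodicity
  of the connection matrices we may define
  \[
  F_i=Y_{B_i}^-(t-3iN)\,P_{B_{i-1}}\cdots P_{B_0}
     =Y_{B_i}^+(t-3iN)\,P_{B_i}\cdots P_{B_0}.
  \]
  In particular $F_0=Y_{B_0}^-$ and $F_m=Y_{B_m}^+(t-3mN)$. On
  $U_i\cap U_{i+1}$, \eqref{eq:half} gives
  \[
  F_iF_{i+1}^{-1}=Y_{B_i}^+(t-3iN)\,Y_{B_{i+1}}^-(t-3(i+1)N)^{-1}
  =I+O\Big(\frac1{N+|\im t|}\Big).
  \]
  Choose cutoff functions depending only on $\re t$, with derivatives $O(1/N)$.
  After rescaling by $N$, the integral in \eqref{eq:small} is $O(1/N)$ times a
  sum of $m$ integrals of $(1+|\im s|)^{-1}|s-t/N|^{-1}$ over vertical strips of
  width $1$. These are bounded uniformly in $t$, as we see by treating
  $|s-t/N|<1$ directly and the rest by the Cauchy--Schwarz inequality.
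  Lemma~\ref{lem:patch} gives $E_i=I+O(1/N)$ such that the $E_iF_i$ define a
  meromorphic matrix $X$ on $\CC$.

  By \eqref{eq:half}, $F_i$ and $F_i^{-1}$ are bounded on $U_i$ outside a bounded
  set. Hence $X$ is rational, and is holomorphic and invertible at infinity. Put
  $T_N=XF_0^{-1}$. It equals $E_0$ on $U_0$, so $T_N\to I$, and
  $\widetilde B=\sigma(X)X^{-1}$ is bounded at infinity. Any two points $t$ and
  $t+1$ lie in a common $U_i$, and there
  \[
  \widetilde B(t)=E_i(t+1)\,B_i(t-3iN)\,E_i(t)^{-1}.
  \]
  So the product of the denominators of the $B_i(t-3iN)$ is a denominator for
  $\widetilde B$. Its degree is at most $\delta+n^2(n\delta+1)$. Reality follows
  from Lemmas~\ref{lem:patch} and~\ref{lem:cancel}.
\end{proof}

\section{The Radius of Irreducibility}
\label{sec:operators}

\subsection{From Systems to Operators}

The first component of a transformed companion system satisfies a scalar
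equation. That equation may have new apparent singular points near the roots of
$f_n$, which would leave an unwanted polynomial factor in the limit. We prevent
this by interpolation. The next lemma covers both the differential and the shift
case.

\begin{lemma}
  \label{lem:scalar}
  Let $f\in\calV_{n,d}$ have companion matrix $A$. Let $\Sigma\subset\CC$ be
  finite, and empty in the shift case. Suppose that the $T_\nu$ are meromorphic
  on $\CC\setminus\Sigma$, that they converge locally uniformly to $I$, and that
  each $T_\nu[A]$ is rational of degree at most $\delta$. Put
  $D=(n^2+1)d+\binom{n+1}2\delta$. After passing to a subsequence, there are
  $g_\nu\in\calV_{n,D}$ and polynomial row vectors $v_\nu$ such that
  \begin{itemize}
  \item[(i)] $g_\nu\to cf$ for a monic polynomial $c$ whose roots lie in
    $\Sigma$;
  \item[(ii)] for any fundamental matrix $X$ of $T_\nu[A]$, the entries of
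    $v_\nu X$ are a basis of solutions of $g_\nu$.
  \end{itemize}
  If $f$ and the $T_\nu$ are real and $\Sigma$ is closed under conjugation, then
  $c$ and the $g_\nu$ are real.
\end{lemma}
\begin{proof}
  For a row vector $v$ put $\Theta_A(v)=v'+\sigma(v)A$. Then
  $(vY)'=\Theta_A(v)Y$ whenever $Y'=AY$, and $\Theta_A(vT)=\Theta_{T[A]}(v)T$.
  We have $\Theta_A^j(e_1)=e_{j+1}$ for $j<n$, while
  $\Theta_A^n(e_1)=a=-(f_0,\ldots,f_{n-1})/f_n$. We write $o(1)$ for a sequence
  that converges locally uniformly to $0$ on $\CC\setminus\Sigma$.

  Let $\pi_j=\sigma^{-1}(f_n)\cdots\sigma^{-j}(f_n)$. Then
  $\sigma(\pi_j)=f_n\pi_{j-1}$, and $\pi_{j-1}$ divides $\pi_j'$. Since $f_nA$ is
  polynomial, it follows that
  \begin{equation}
    \label{eq:pi}
    \Theta_A(\pi_j\,o(1))=\pi_{j-1}\,o(1).
  \end{equation}
  Let $v_\nu-e_1$ be the Hermite interpolant of $e_1(T_\nu^{-1}-I)$ at the roots
  of $\pi_n$ outside $\Sigma$, taken with their multiplicities. Then
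  $\deg v_\nu\leq nd$ and $v_\nu\to e_1$. By the maximum principle,
  $v_\nu T_\nu=e_1+\pi_n\,o(1)$. So \eqref{eq:pi} gives
  \[
  \Theta_A^j(v_\nu T_\nu)=\Theta_A^j(e_1)+o(1)\qquad(0\leq j\leq n).
  \]
  For large $\nu$ the first $n$ of these rows are independent. The last is their
  linear combination with coefficients
  $(b_0,\ldots,b_{n-1})=(a+o(1))(I+o(1))^{-1}$. Put
  $\ell_\nu=\D^n-\sum b_j\D^j$. The coefficients of $f_n\ell_\nu$ converge
  locally uniformly on $\CC\setminus\Sigma$ to those of $f$.

  Multiplying on the right by $T_\nu^{-1}$, we get the same independence and the
  same relation for the rational rows $\Theta_{T_\nu[A]}^j(v_\nu)$. Hence
  $\ell_\nu\in\CC(t)[\D]$, and $v_\nu X$ is a basis of its solutions. Write
  $T_\nu[A]=P/q$ with degrees at most $\delta$. By induction, the $j$th row times
  $q\,\sigma(q)\cdots\sigma^{j-1}(q)$ is polynomial of degree at most
  $nd+j\delta$. By Cramer's rule, some polynomial multiple of $\ell_\nu$ lies in
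  $\calV_{n,D-d}$.

  Let $s_\nu$ be the least common denominator of the coefficients of
  $f_n\ell_\nu$, scaled to have norm $1$. It divides the leading coefficient of
  that multiple, so $g_\nu=s_\nu f_n\ell_\nu$ lies in $\calV_{n,D}$. Along a
  subsequence $s_\nu\to c\neq0$, and then $g_\nu\to cf$. On any compact subset
  of $\CC\setminus\Sigma$ the $s_\nu$ eventually have no roots. By Hurwitz's
  theorem the roots of $c$ lie in $\Sigma$. A constant rescaling makes $c$ monic,
  and every step preserves reality.
\end{proof}

\subsection{Differential Operators}

\begin{theorem}
  \label{thm:fuchs}
  Let $f\in\calV_{n,d}$. There are Fuchsian operators $g_\nu$ of order $n$ and
  degree at most $(n+1)^5(d+2)$, whose monodromy groups are conjugate to that of
  $f$, such that $g_\nu\to cf$. Here $c$ is a monic polynomial whose roots are
  irregular singular points of $f$. In particular, $c=1$ if the finite singular
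  points of $f$ are regular. In that case, if $f$ is real, the $g_\nu$ can be
  taken real and of degree at most $(n+1)^5(2d+6n+2)$.
\end{theorem}
\begin{proof}
  The companion system has at most $\deg f_n$ finite poles, counted with
  multiplicity, and a pole of order at most $d-\deg f_n+2$ at infinity. Apply
  Theorem~\ref{thm:systems} to the set $\Sigma$ of irregular singular points.
  The systems $T_\nu[A]$ have only regular singular points, and degree at most
  $(n+1)^3(d+2)$. Lemma~\ref{lem:scalar} gives $g_\nu\to cf$ of degree at most
  \[
  (n^2+1)d+\tbinom{n+1}2(n+1)^3(d+2)\leq(n+1)^5(d+2).
  \]
  If $Y$ is a fundamental matrix of $A$, then $v_\nu T_\nu Y$ is a basis of
  solutions of $g_\nu$. It has polynomial growth at every point, so $g_\nu$ is
  Fuchsian. As $v_\nu T_\nu$ is single-valued, this basis has the same monodromy
  matrices as $Y$.

  Now let $f$ be real with regular finite singular points. We first move the
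  singular point at infinity off the real line. For $\varepsilon>0$ let
  $\psi=t/(1+\varepsilon t^2)$, and put
  \[
  f^\varepsilon=(1+\varepsilon t^2)^d(1-\varepsilon t^2)^{2n}
  \sum_{i=0}^nf_i(\psi)
  \left(\frac{(1+\varepsilon t^2)^2}{1-\varepsilon t^2}\,\D\right)^i.
  \]
  This is a real element of $\calV_{n,2d+6n}$, and $f^\varepsilon\to f$ as
  $\varepsilon\to0$. Its solutions are the functions $y\circ\psi$ with $fy=0$. So
  its only possible irregular singular points are $\pm\ii/\sqrt\varepsilon$, and
  its monodromy group is a subgroup of that of $f$. The two groups are equal for
  small $\varepsilon$, because $\psi$ maps $|t|<1/\sqrt\varepsilon$ conformally
  onto the plane slit along the real rays $|t|\geq1/(2\sqrt\varepsilon)$.

  By Theorem~\ref{thm:systems}(iii) and Lemma~\ref{lem:scalar}, the construction
  above applied to $f^\varepsilon$ gives real operators. After scaling, they
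  converge to $(1+\varepsilon t^2)^jf^\varepsilon$, with $j$ bounded in terms of
  $n$ and $d$. This tends to $f$ as $\varepsilon\to0$, and a diagonal sequence
  completes the proof.
\end{proof}

A \emph{flag of type} $(n_1,\ldots,n_s)$ is a chain of subspaces of dimensions
$n_1$, $n_1+n_2$, \ldots, $n_1+\cdots+n_s=n$.

\begin{theorem}[Limits of Factorizations]
  \label{thm:main}
  Let $f\in\calV_{n,d}$ and $n=n_1+\cdots+n_s$. The following are equivalent.
  \begin{itemize}
  \item[(i)] The monodromy group of $f$ preserves a flag of type
    $(n_1,\ldots,n_s)$.
  \item[(ii)] For $D=(n+1)^5(d+2)$, some associate of $f$ is a limit of elements
    of $\calV_{n,D}$ that have a factorization of type $(n_1,\ldots,n_s)$.
  \item[(iii)] The statement in \textup{(ii)} holds for some $D$.
  \end{itemize}
  If the finite singular points of $f$ are regular, then ``some associate of
  $f$'' may be replaced by ``$f$''.
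\end{theorem}
\begin{proof}
  Assume (i). The operators $g_\nu$ of Theorem~\ref{thm:fuchs} are Fuchsian, and
  their monodromy groups preserve flags of the given type. By
  Fact~\ref{fact:basic}, each subspace in such a flag is the solution space of a
  right factor of $g_\nu$. Each of these factors divides the next on the right,
  which gives the factorization. This proves (ii), with the associate $f$ itself
  when the finite singular points are regular. Clearly (ii) implies (iii).

  Assume (iii), with $g_\nu\to cf$. Choose finitely many loops that avoid the
  roots of $cf_n$ and generate the fundamental group of the complement of the
  roots of $f_n$. Identify solutions with their initial values at the base
  point. For large $\nu$ the leading coefficient of $g_\nu$ has no roots on the
  loops, and the monodromy matrices of $g_\nu$ along them converge to those of
  $f$. By Fact~\ref{fact:basic}, the matrices of $g_\nu$ preserve a flag of the
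  given type. The flag variety is compact, and any limit of these flags is
  preserved by the monodromy group of $f$.
\end{proof}

\begin{corollary}
  \label{cor:radius}
  Let $f\in\calV_{n,d}$ with $n\geq2$, and let $D_0=(n+1)^5(d+2)$.
  \begin{itemize}
  \item[(i)] If the monodromy group is irreducible, then $\rad_D(f)>0$ for every
    $D\geq d$.
  \item[(ii)] If the monodromy group is reducible and the finite singular points
    are regular, then $\rad_{D_0}(f)=0$.
  \item[(iii)] If $\deg f_n<n$, then $\rad_{D_0}(f)=0$.
  \item[(iv)] If $f_n$ is constant, then $f$ is a limit of elements of
    $\calV_{n,D_0}$ all of whose solutions are rational.
  \end{itemize}
\end{corollary}
\begin{proof}
  Parts (i) and (ii) follow from Theorem~\ref{thm:main}. For (iii) we may assume
  that the roots of $f_n$ are simple, since $\rad_{D_0}$ is continuous. A simple
  root of $f_n$ is a regular singular point with $n-1$ independent holomorphic
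  solutions \citep{BeuHec89}. The monodromy group is thus generated by fewer
  than $n$ matrices, each fixing a hyperplane pointwise. They have a common
  non-zero fixed vector, and (ii) applies. In (iv) the monodromy group is
  trivial, and we use Theorem~\ref{thm:fuchs} and Fact~\ref{fact:basic}.
\end{proof}

The same method describes approximate solvability in closed form.

\begin{corollary}
  Let $f\in\calV_{n,d}$. Some associate of $f$ is a limit of operators of order
  $n$ and bounded degree, all of whose solutions are Liouvillian, if and only if
  the monodromy group of $f$ has a solvable subgroup of finite index.
\end{corollary}
\begin{proof}
  All solutions of an operator are Liouvillian exactly when its Galois group has
  a solvable subgroup of finite index \citep{PutSin03}. This property passes to
  Zariski closures, so sufficiency follows from Theorem~\ref{thm:fuchs} and
  Fact~\ref{fact:basic}.

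  By theorems of Mal'cev and Platonov, a subgroup of $\GL_n(\CC)$ with this
  property has a triangularizable subgroup of index bounded in terms of $n$
  \citep{Weh73}. Take loops as in the proof of Theorem~\ref{thm:main}. The free
  group on these loops has finitely many subgroups of each finite index. Along a
  subsequence, one such subgroup preserves a complete flag of solutions of every
  approximating operator. By compactness it does the same for $f$.
\end{proof}

\begin{example}
  The Airy operator $\D^2-t$ is irreducible and has trivial monodromy. In this
  case reducible approximants are classical. If $\varepsilon^{-3}=4(2N+1)$, then
  $\D^2-t-\varepsilon^2t^2$ annihilates $H_N(x)e^{-x^2/2}$, where $H_N$ is the
  Hermite polynomial and $x=\sqrt\varepsilon\,(t+1/(2\varepsilon^2))$. The
  operators have degree $2$, while the degrees of their right factors grow with
  $N$.
\end{example}

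\begin{example}
  With $\theta=t\D$, the hypergeometric operator
  \[
  f=\D\prod_{j=1}^{n-1}(\theta+\beta_j-1)-\prod_{i=1}^n(\theta+\alpha_i)
  \]
  lies in $\calV_{n,n}$. Its monodromy group is irreducible when no $\alpha_i$
  and no $\alpha_i-\beta_j$ is an integer \citep{BeuHec89}. Then $\rad_D(f)>0$ for
  every $D$. So the hypotheses $d<n$ in Theorem~\ref{thm:onemore} and
  $\deg f_n<n$ in Corollary~\ref{cor:radius}\textup{(iii)} cannot be relaxed to
  allow equality.
\end{example}

\subsection{Recurrence Operators}

In the shift case no obstruction survives.

\begin{theorem}
  \label{thm:shift}
  In the shift case, every $f\in\calV_{n,d}$ is a limit of operators of order $n$
  and degree at most $D=(n+1)^5(d+2n)$ that have a basis of rational solutions.
  These operators are products of first order factors, and can be taken real if
  $f$ is real. In particular, $\rad_D(f)=0$ whenever $n\geq2$.
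\end{theorem}
\begin{proof}
  Put $d_1=d+2n$. By a diagonal argument we may replace $f_n$ by
  $f_n+\varepsilon t^{d_1}$ with $\varepsilon>0$. The companion matrix is then
  $A=J+O(t^{-2n})$, where $J$ is the nilpotent Jordan block. The matrix
  $W=(I+J)^t=\sum_{j<n}\binom tjJ^j$ and its inverse are polynomial of degree
  $n-1$, and $\sigma(W)=(I+J)W$. Hence
  \[
  B_0=\sigma(W)^{-1}(I+A)W=I+O(t^{-2}),
  \]
  and $B_0$ has degree at most $d_1$.

  Take $T_N$, $\widetilde B$ and $X$ from Theorem~\ref{thm:difference}, and put
  $T=WT_NW^{-1}$. Then $T\to I$ locally uniformly as $N\to\infty$, and
  \[
  I+T[A]=\sigma(T)(I+A)T^{-1}=\sigma(W)\widetilde BW^{-1}.
  \]
  So $T[A]$ has degree at most $(n^3+1)d_1+n^2+2n-2\leq(n+1)^3d_1$, and has the
  rational fundamental matrix $WX$. Lemma~\ref{lem:scalar}, with
  $\Sigma=\emptyset$, gives operators converging to $f$ that have a basis of
  rational solutions. Their degree is at most
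  $(n^2+1)d_1+\binom{n+1}2(n+1)^3d_1\leq D$, and they are real if $f$ is.

  A non-zero rational solution $y$ gives the right factor $\D-y'/y$. This factor
  maps the remaining basis elements to a basis of rational solutions of the
  cofactor. Induction gives the factorization.
\end{proof}

\section{Conclusion}

We have determined, up to associates, which differential operators are limits of
reducible operators of the same order and bounded degree: they are those with
reducible monodromy. For recurrence operators, all are. Both answers differ from
the commutative one. Unless the monodromy group is irreducible, a meaningful
radius of irreducibility therefore depends on restricting the perturbations. In
the differential case with $1\leq d<n$, allowing a single additional degree
already destroys it. Algorithms with exact input are not affected.

Several questions remain. When $f$ has finite irregular singular points,
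Theorem~\ref{thm:main} concerns an associate of $f$, and we do not know whether
it always holds for $f$ itself. The degree bounds of
Section~\ref{sec:operators} are linear in $d$, but we do not expect their
dependence on $n$ to be optimal. We also have no rate of convergence there
comparable to that of Theorem~\ref{thm:onemore}. Finally, for operators with
irreducible monodromy it would be useful to compute lower bounds on $\rad_D(f)$,
as \citet{KalMay03} do for commutative polynomials.

\end{document}
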